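# Interpolation error of misspecified Gaussian process regression on a finite grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation error of a regression model is its mean squared error averaged over a domain. For a misspecified covariance function, Zaytsev, Romanenkova and Ermilov (2018) computed this error on an infinite grid. We compute it asymptotically for the finite part of a grid that lies in a smooth bounded domain. The model is Matérn of any smoothness in any dimension, and the true stationary covariance is arbitrary. The error is the sum of the infinite-grid expression and a boundary term, which we obtain explicitly by Wiener–Hopf factorization. This gives the leading constant for every pair of Matérn covariances. For true smoothness $\nu_0$ and model smoothness $\nu$, the infinite-grid expression is asymptotically correct exactly when $\nu_0<\nu+(d+1)/2$.

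## 1. Introduction

Gaussian process regression, or kriging, needs a covariance function, and the one used in practice is rarely the true one. The cost of this misspecification can be measured by the interpolation error.

Zaytsev et al. (2018) give an exact expression for this error when the process is observed on an infinite grid. They point out that such a design cannot be realized. They expect large finite grids to behave in the same way, and support this by simulation.

Our goal is to remove the infinite-grid assumption and keep the exact constants. Let $h$ be the grid step and $\nu$ the smoothness of the Matérn model. On Lipschitz domains, including boxes, we bound the difference between the finite-grid and infinite-grid errors uniformly in the true covariance. On smooth domains we identify the missing term. It has order $h^{2\nu+d+1}$, it involves the direction of the boundary relative to the grid, and it dominates when the true process is smooth enough.

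The paper is organized as follows:

- Section 2 reviews earlier results.
- Section 3 recalls the infinite-grid expression.
- Section 4 states the results for finite grids and applies them to Matérn processes.
- Section 5 evaluates one case in closed form.
- Appendix A contains the proofs.

## 2. Related work

Exact expressions under misspecification rely on translation invariance. Stein (1999, Chapter 3) studies prediction with a wrong spectral density on an infinite lattice, including the limit $h\to0$. Zaytsev et al. (2018) treat the integrated error. On bounded domains, Stein (1988) and Kirchner and Bolin (2022) give conditions under which a wrong model is asymptotically optimal. These conditions exclude wrong smoothness.

For wrong smoothness on bounded domains, the available results give orders of magnitude. On quasi-uniform designs, Tuo and Wang (2020) obtain the order $h^{2\nu_0}$ for the squared error if $\nu\ge\nu_0$, and the upper bound $h^{2\nu}$ otherwise. Wynne et al. (2021) and Sanz-Alonso (2026) treat deterministic targets. Karvonen et al. (2025) obtain faster rates for targets smoother than the native space.

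The loss of accuracy near a boundary is known in approximation theory. Johnson (1998, 2004) showed that surface splines of integer order $m$ have $L^2$ approximation order $m+\frac12$, and our boundary exponent is the analogue of his. Bejancu (2020) solves interpolation on half-space lattices by Wiener–Hopf factorization. To our knowledge, the boundary constant on curved domains and the resulting expression for the misspecified error are new.

The proofs use the translation method of Savaré (1998) and the regularity theory of Grubb (2015). They also use two-scale test functions (Allaire, 1992), with the boundary layer lifted to a half-line times a torus as in Gérard-Varet and Masmoudi (2012).

## 3. Interpolation error on an infinite grid

Let $f$ be a centred stationary Gaussian process on $\mathbb R^d$ with covariance $\int e^{i\omega\cdot x}F(d\omega)$, where $F$ is a finite measure. The regression model uses the Matérn spectral density
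$$G(\omega)=(\theta^2+|\omega|^2)^{-\tau},\qquad \tau=\nu+d/2,\quad \nu,\theta>0 .$$

Let $\Lambda$ be a lattice and $z\in\mathbb T=\mathbb R^d/\Lambda$ a shift. The grid is $D_h=h(z+\Lambda)$. Sums over $k$ run over the dual lattice $\Lambda^*=\{k:k\cdot\Lambda\subset2\pi\mathbb Z\}$. Put
$$P_h(\omega)=\sum_kG(\omega+k/h),\qquad \hat K_h=G/P_h .$$
Kriging from $D_h$ acts on the harmonic $e_\omega(x)=e^{i\omega\cdot x}$ by
$$I_\infty e_\omega(x)=e_\omega(x)\sum_k\hat K_h(\omega+k/h)\,e^{ik\cdot(x/h-z)},\tag{1}$$
and on other functions by superposition. Parseval's identity gives the main theorem of Zaytsev et al. (2018), which they state for rectangular grids and spectral densities.

**Theorem 1.** *The mean squared error of $I_\infty f$, averaged over a grid cell, is*
$$\sigma_h^2(F)=\int_{\mathbb R^d} E_h\,dF,\qquad E_h(\omega)=(1-\hat K_h(\omega))^2+\sum_{k\ne0}\hat K_h^2(\omega+k/h).$$

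Since $\sum_k\hat K_h(\omega+k/h)=1$, we have
$$E_h(\omega)\le2(1-\hat K_h(\omega))^2\le C\min\{1,(h+h|\omega|)^{4\tau}\}.\tag{2}$$
As $h\to0$, the function $\hat K_h(\xi/h)$ tends to
$$\hat K(\xi)=\frac{|\xi|^{-2\tau}}{\sum_k|\xi+k|^{-2\tau}} .$$

## 4. Interpolation error on a finite grid

Let $\Omega$ be a bounded domain and $X=D_h\cap\Omega$. Let $I_Xf$ be the kriging predictor built from $f|_X$ with the model $G$. We study
$$\sigma^2_{h,\Omega}(F)=\frac1{|\Omega|}\int_\Omega\mathbb E\,[f(x)-I_Xf(x)]^2dx .$$
If $z$ is random, it is independent of $f$ and the expectation includes it. Fix $\varepsilon\in(0,\frac12)$ and put
$$R_h(F)=h^{2\tau+1}\int\big(1+\min\{|\omega|,1/h\}\big)^{2\tau+\varepsilon}F(d\omega).$$

**Theorem 2.** *Let $\Omega$ be Lipschitz. There are $C,h_0>0$ such that for all $h\le h_0$, all $z$ and all $F$,*
$$|\sigma_{h,\Omega}(F)-\sigma_h(F)|\le C\big(h\,\sigma_h(F)+R_h(F)^{1/2}\big).$$

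To identify the boundary term we use the following assumption. Here $n(y)$ is the inward unit normal at $y\in\partial\Omega$.

**Assumption S.** The boundary $\partial\Omega$ is $C^\infty$, and at least one of the following holds:

- (a) for each $k\in\Lambda^*\setminus\{0\}$, the set of $y$ with $n(y)$ parallel to $k$ has surface measure zero;
- (b) $z$ is uniformly distributed on $\mathbb T$.

In case (a) the shift is arbitrary and may depend on $h$. For $d\ge2$ this case includes all smooth strictly convex domains and all domains with analytic boundary.

The boundary term has two factors. The first does not involve the grid. Let $u_\omega$ be the extension of $e_\omega|_\Omega$ to $\mathbb R^d$ that minimizes $\int|\hat u|^2/G$. It is the model's extrapolation from observations on all of $\Omega$. The size of its error just outside $\Omega$ is
$$a_\omega(y)=\Gamma(\tau+1)\lim_{t\downarrow0}t^{-\tau}(e_\omega-u_\omega)(y-tn(y)).$$

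The second factor depends only on $\tau$, $\Lambda$ and a unit vector $n$. Put $\kappa_k=|k-(k\cdot n)n|+ik\cdot n$. For $\operatorname{Re}p>0$ define
$$Q(p)=\exp\Big(\frac1{2\pi}\int_{\mathbb R}\frac{p\,\log\hat K(\lambda n)}{p^2+\lambda^2}\,d\lambda\Big),\qquad Q_k(p)=\frac{p^\tau Q(p)}{(p+\kappa_k)^\tau}.$$
Let $\psi_k\in L^2(0,\infty)$ have Laplace transform $(\delta_{k0}-Q_k(p))/p$, and set
$$\beta(n)=\lim_{\alpha\downarrow0}\sum_k\int_0^\infty\Big|\frac1{\Gamma(\tau)}\int_0^\infty u^{\tau-1}e^{-(\alpha+\bar\kappa_k)u}\psi_k(t+u)\,du\Big|^2dt.\tag{3}$$
The appendix shows that these objects exist and that $0<\beta(n)<\infty$. Finally, let
$$B(\omega)=\frac1{|\Omega|}\int_{\partial\Omega}\beta(n(y))\,|a_\omega(y)|^2\,dS(y).$$

**Theorem 3 (main result).** *Under Assumption S there is a function $\eta(h)$, tending to zero as $h\to0$, such that for every finite spectral measure $F$,*
$$\Big|\sigma^2_{h,\Omega}(F)-\sigma_h^2(F)-h^{2\tau+1}\int_{|\omega|\le1/h}B\,dF\Big|\le\eta(h)\big(\sigma_h^2(F)+R_h(F)\big).$$
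*Moreover, $B(\omega)\le C(1+|\omega|)^{2\tau+\varepsilon/2}$, and $B>0$ almost everywhere.*

**Corollary 4.** *Suppose Assumption S holds and $\int|\omega|^{2\tau+\varepsilon}dF<\infty$. Then $b=\int B\,dF$ is finite and*
$$\sigma^2_{h,\Omega}(F)=(1+o(1))\,\sigma_h^2(F)+(b+o(1))\,h^{2\tau+1}.$$
*If $F$ has a nonzero absolutely continuous part, then $b>0$. In that case $\sigma^2_{h,\Omega}\sim\sigma_h^2$ if and only if $\sigma_h^2/h^{2\tau+1}\to\infty$.*

### 4.1. Interpolation error for a true Matérn spectral density

Let $F(d\omega)=(\theta_0^2+|\omega|^2)^{-\nu_0-d/2}d\omega$. For $\nu_0<2\tau$ define
$$c_0=\int_{\mathbb R^d}|\xi|^{-2\nu_0-d}\Big[(1-\hat K(\xi))^2+\sum_{k\ne0}\hat K^2(\xi+k)\Big]d\xi .$$

**Corollary 5.** *Under Assumption S, as $h\to0$,*
$$\sigma^2_{h,\Omega}(F)\sim\begin{cases}c_0\,h^{2\nu_0},&\nu_0<\tau+\frac12,\\ (c_0+b)\,h^{2\tau+1},&\nu_0=\tau+\frac12,\\ b\,h^{2\tau+1},&\nu_0>\tau+\frac12.\end{cases}$$
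*The ratio $\sigma^2_{h,\Omega}/\sigma_h^2$ tends to $1$, $1+b/c_0$ and $\infty$ respectively. The first case holds on every bounded Lipschitz domain and for every shift.*

In the first case the leading term does not depend on $\theta$. Zaytsev et al. (2018) observed this for $d=1$ and $\nu=\nu_0=\frac12$ on the infinite grid. In the other two cases $\theta$ enters through $b$.

## 5. A closed-form example

Take $\Omega=(0,1)$, $\Lambda=\mathbb Z$, a uniform shift, and the exponential model $\tau=1$. Then
$$\hat K(\lambda)=\frac{4\sin^2(\lambda/2)}{\lambda^2},\qquad Q(p)=\frac{1-e^{-p}}p .$$
For $n=1$ the inner integral in (3) tends to $\int_0^{(1-t)_+}ue^{iku}du$. By Parseval's identity and symmetry,
$$\beta(\pm1)=\int_0^1\tfrac13(1-t)^3dt=\tfrac1{12}.$$
Outside $\Omega$ the function $u_\omega$ decays exponentially at rate $\theta$, so $|a_\omega|^2=\theta^2+\omega^2$ at both ends. Hence
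$$b=\tfrac16\big(\theta^2\,\mathbb Ef(0)^2+\mathbb Ef'(0)^2\big).$$

This can be checked directly. The model is Markov, so $I_X$ and $I_\infty$ differ only beyond the extreme design points. At a small distance $x$ beyond such a point, the squared error for $e_\omega$ is asymptotic to $(\theta^2+\omega^2)x^2$. Integrating $x^2$ over a gap whose length is uniform on $(0,h)$ gives $h^3/12$ on average.

For a true squared exponential covariance, Theorem 1 therefore gives $O(h^4)$, while the finite-grid error is asymptotic to $bh^3$.

## 6. Conclusions

On a finite grid, the misspecified interpolation error of a Matérn model consists of the infinite-grid error and an explicit boundary term. This determines when the infinite-grid expression can be used and what replaces it otherwise. For domains with edges we have proved Theorem 2 and the first case of Corollary 5, but we have not identified the boundary constant. The squared exponential covariance is covered as the true covariance, but not as the model.

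## Appendix A. Proofs

### A.1. Notation and cited results

Throughout, $h$ is small, and constants in $\lesssim$ do not depend on $h,z,\omega,F$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and pairings, and $\|\cdot\|_s$ for the norm of $H^s(\mathbb R^d)$. Fourier multipliers are written $m(D)$, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The signed distance to $\partial\Omega$ is $\rho$, positive in $\Omega$. Note that $\tau>\frac12$. Put
$$A=(\theta^2-\Delta)^\tau,\qquad M=h^\tau A^{1/2},\qquad N=(1-h^2\Delta)^{\tau/2}.$$

With the inner product $(g,v)=\langle Mg,Mv\rangle$, the space $H^\tau$ is the reproducing kernel Hilbert space of the model, up to a scalar. Let $W$ be the subspace of functions vanishing on $\Omega$. Let $w_g$ be the orthogonal projection of $g$ on $W$; it does not depend on $h$.

Restrictions to $\Omega$ carry the quotient inner product $(g,v)_\Omega=(g-w_g,v)$, with norm $|\cdot|_\Omega$. Let $V$ be the space of restrictions that vanish on $X$. Then $(g-I_Xg)|_\Omega$ is the orthogonal projection of $g|_\Omega$ on $V$.

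We fix $\chi_0\in C_c^\infty$ equal to $1$ near $\bar\Omega$, so that $I_Xe_\omega=I_X(\chi_0e_\omega)$. We use three known results.

**(Z)** (Arcangéli et al., 2007, Theorem 4.1.) Let $\Omega$ be a bounded Lipschitz domain and $\tau>d/2$. A function vanishing on a set of fill distance $O(h)$ satisfies $\|v\|_{L^2(\Omega)}\lesssim h^\tau\|v\|_{H^\tau(\Omega)}$.

Apply an extension operator that is bounded on both $L^2$ and $H^\tau$. By (Z), each $v\in V$ has an extension $\tilde v$ with
$$\|v\|_{L^2(\Omega)}\le\|N\tilde v\|\lesssim|v|_\Omega.\tag{4}$$

**(G)** (Grubb, 2015.) Let $U$ be a bounded open set with $C^\infty$ boundary, and let $w\in H^\tau$ be supported in $\bar U$. Let $d_U\in C^\infty(\bar U)$ be positive in $U$ and equal to the boundary distance near $\partial U$. Then $(Aw)|_U\in C^\infty(\bar U)$ if and only if $w\in d_U^{\,\tau}C^\infty(\bar U)$.

**(H)** (Theorems of Smirnov and Beurling.) Let $\mathcal H^2$ be the Hardy space of $\operatorname{Re}p>0$, that is, the Laplace transforms of $L^2(0,\infty)$. A bounded analytic or $\mathcal H^2$ function divided by an outer function belongs to $\mathcal H^2$ if the quotient has square integrable boundary values. Multiplication by a bounded outer function has dense range in $\mathcal H^2$.

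Real powers of $p+\kappa$ with $\operatorname{Re}\kappa\ge0$ are outer. The transforms of $C_c^\infty(0,\infty)$ are dense in $(1+p)^{-L}\mathcal H^2$ for each integer $L\ge0$. Hence their products with a fixed outer function of polynomial growth are dense in $\mathcal H^2$.

### A.2. Proof of Theorem 2

**Lemma 6.** *If $s>\tau+\frac12$ and $g\in H^s$, then*
$$\|g-I_Xg\|_{L^2(\Omega)}+\|g-I_\infty g\|\lesssim h^{\tau+1/2}\|g\|_s .$$

*Proof.* We first bound $w=w_g$ in the Besov space $B^{\tau+1/2}_{2,\infty}$. Since $\Omega$ is Lipschitz, there is a finite smooth partition of unity on $\mathbb R^d$ with the following property. For each member $\chi$ there is an open cone such that $v_q=(\chi w)(\cdot+q)-\chi w$ lies in $W$ for all small $q$ in the cone.

Translations are unitary, $\chi v_q\in W$, and $g-w\perp W$. Therefore
$$\langle Av_q,v_q\rangle=-2\operatorname{Re}\langle A(\chi w),v_q\rangle=-2\operatorname{Re}\big(\langle Ag,\chi v_q\rangle+\langle[A,\chi]w,v_q\rangle\big).$$
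The commutator has order $2\tau-1$, so
$$\|v_q\|_\tau^2\lesssim\|g\|_s\|v_q\|_{2\tau-s}+\|w\|_\tau\|v_q\|_{\tau-1}.$$

Suppose $\|w\|_{\tau+\alpha}\lesssim\|g\|_s$, which is true for $\alpha=0$. Then $\|v_q\|_\tau^2\lesssim|q|^\gamma\|g\|_s^2$ with $\gamma=\min\{1,\alpha+s-\tau\}$. Every small vector is a difference of two cone vectors of comparable length. Hence the $B^{\tau+\gamma/2}_{2,\infty}$ norm of $w$ is $\lesssim\|g\|_s$, and $\alpha$ can be replaced by any number below $\gamma/2$.

While $\gamma<1$ we have $\gamma/2-\alpha>s-\tau-\frac12>0$. So finitely many steps give $\gamma=1$.

By (4) and the projection property,
$$\|g-I_Xg\|_{L^2(\Omega)}\lesssim|g-I_Xg|_\Omega\lesssim\|N^{-1}M^2(g-w)\|.$$
Frequencies of size $2^j$, $j\ge0$, contribute at most
$$C\min\{(h2^j)^{2\tau},(h2^j)^\tau\}\,2^{-j(\tau+1/2)}\|g\|_s .$$
These terms sum to $O(h^{\tau+1/2})\|g\|_s$, because $\tau<\tau+\frac12<2\tau$.

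The function $g-I_\infty g$ is the projection of $g$ on the functions vanishing on $D_h$. Summing (Z) over unit cubes gives (4) on $\mathbb R^d$. The last estimate then applies with $w=0$. ∎

**Lemma 7.** *For each $\epsilon\in(0,1)$,*
$$\|(I_\infty-I_X)e_\omega\|_{L^2(\Omega)}\lesssim h^{\tau+1/2}\big(1+\min\{|\omega|,1/h\}\big)^{\tau+\epsilon}.$$

*Proof.* Replacing $\omega$ by $\omega+k/h$ multiplies both interpolants by the same unimodular constant. So we may assume $|\omega|\le|\omega+k/h|$ for all $k$. Then $|\omega|\lesssim1/h$ and $|\omega+k/h|\ge|k|/(2h)$. For $|\omega|\le1$ the claim follows from Lemma 6 and (2).

Let $|\omega|>1$, and put $\delta=|\omega|^{\epsilon-1}$ and $s=\tau+\frac12+\frac\epsilon2$. Choose cutoffs whose derivatives of order $j$ are $O(\delta^{-j})$:

- $\chi_-=1$ on $\{\rho>2\delta\}$, with support in $\{\rho>\delta\}$;
- $\chi_+=1$ on $\{\rho>-\delta\}$, with support in $\{\rho>-2\delta\}$.

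Let $\vartheta(\xi)$ be a rescaled fixed bump, equal to $1$ for $|\xi-\omega|\le|\omega|/4$ and to $0$ for $|\xi-\omega|\ge|\omega|/2$. Below, $L$ is arbitrarily large. Since $|\hat\chi_\pm(\xi)|\lesssim(1+\delta|\xi|)^{-L}$ and $\delta|\omega|=|\omega|^\epsilon$,
$$\|(1-\vartheta(D))(\chi_\pm e_\omega)\|_s\lesssim|\omega|^{-L}.\tag{5}$$

On the support of $\vartheta$ we have $|\xi+k/h|\asymp|\omega+k/h|\ge|\omega|$. So the derivatives of order $j$ of $m=\vartheta P_h/P_h(\omega)$ are $O(|\omega|^{-j})$. Those of its convolution kernel are therefore $O(|\omega|^{d+j}(1+|\omega||x|)^{-L})$. For $k\ne0$, the multiplier $m_k=\vartheta\hat K_h(\cdot+k/h)$ satisfies the same bounds with the extra factor $(h|\omega|/|k|)^{2\tau}$.

Write $e_\omega=g_1+g_2+g_3$, where
$$g_1=\frac{P_h(D)(\chi_-e_\omega)}{P_h(\omega)},\qquad g_2=\chi_+e_\omega-g_1,\qquad g_3=(1-\chi_+)e_\omega .$$

*The term $g_1$.* By (1) and Poisson summation, $I_\infty g_1$ is a combination of model covariances centred at the points $x\in D_h$, with coefficients proportional to $(\chi_-e_\omega)(x)$. These vanish off $X$. Hence $I_\infty g_1=I_Xg_1$.

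*The term $g_2$.* Since $P_h/P_h(\omega)\lesssim|\omega|^{2\tau}$, (5) shows that $g_2$ differs by $O(1)$ in $H^s$ from $\chi_+e_\omega-m(D)(\chi_-e_\omega)$. The derivatives of order $j$ of this function are $O(|\omega|^j)$ everywhere. Because $m(D)e_\omega=e_\omega$, they are $O(|\omega|^j(|\omega||\rho|)^{-L})$ on $\{|\rho|>3\delta\}$.

The remaining strip has volume $O(\delta)$. Interpolating between integer Sobolev norms gives $\|g_2\|_s\lesssim\delta^{1/2}|\omega|^s=|\omega|^{\tau+\epsilon}$. Lemma 6 gives the required bound for $g_2$.

*The term $g_3$.* On $\Omega$ we have $(I_\infty-I_X)g_3=(I_\infty-1)g_3$. The part $(1-\vartheta(D))g_3=-(1-\vartheta(D))(\chi_+e_\omega)$ contributes $O(h^{\tau+1/2})$, by (5) and Lemma 6. The other part contributes
$$\sum_{k\ne0}\big(e^{ik\cdot(x/h-z)}-1\big)\,m_k(D)g_3 .$$
As $g_3$ vanishes within distance $\delta$ of $\Omega$, this is $O((h|\omega|)^{2\tau}(\delta|\omega|)^{-L})=O(h^{2\tau})$ on $\Omega$. ∎

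*Proof of Theorem 2.* By the spectral representation,
$$|\Omega|\,\sigma^2_{h,\Omega}(F)=\int\mathbb E\|e_\omega-I_Xe_\omega\|^2_{L^2(\Omega)}F(d\omega).\tag{6}$$
Here and below, $\mathbb E$ averages over $z$ only. The function $|e_\omega-I_\infty e_\omega|^2$ is $h\Lambda$-periodic with mean $E_h(\omega)$. Counting the cells contained in $\Omega$ and those meeting it gives
$$\|e_\omega-I_\infty e_\omega\|^2_{L^2(\Omega)}=(|\Omega|+O(h))E_h(\omega).\tag{7}$$
The theorem follows from the triangle inequality and Lemma 7 with $\epsilon=\varepsilon/2$. ∎

### A.3. The boundary layer

From now on Assumption S holds. Near $\partial\Omega$ write $x=y(x)+\rho(x)n(y(x))$.

Let $\mathcal L=L^2(\partial\Omega\times\mathbb R\times\mathbb T)$, with the probability Haar measure on $\mathbb T$. Write its elements as $\Phi=\sum_k\Phi_k(y,t)e^{ik\cdot\zeta}$. Let $1_\pm$ denote multiplication by the indicator of $\pm t>0$.

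A hat now denotes $\int e^{-pt}\Phi_k\,dt$ at $p=i\lambda$. Put $\xi=\lambda n(y)+k$. Functions of $(y,\lambda,k)$ act on $\mathcal L$ as multipliers. In particular, $S$ is the multiplier $S_k=(p+\kappa_k)^\tau$, and $S^*$ is its complex conjugate. Note that $|S_k|=|\xi|^\tau$.

Let $\mathcal T$ consist of the finite sums with $\Phi_k\in C_c^\infty(\partial\Omega\times\mathbb R)$. For $\Phi\in\mathcal T$ define
$$[\Phi](x)=h^{-1/2}\,\Phi\big(y(x),\rho(x)/h,x/h-z\big).$$
Let $\mathcal T_0=\{\Phi\in\mathcal T:\sum_k\Phi_k=0\}$. If $\Phi\in\mathcal T_0$, then $[\Phi]$ vanishes on the grid, so $[\Phi]|_\Omega\in V$.

We say that a family $u_h\in L^2(\mathbb R^d)$ *has profile* $U\in\mathcal L$ if $\mathbb E\|u_h-[\Psi]\|^2\to\|U-\Psi\|^2$ for all $\Psi\in\mathcal T$.

**Lemma 8.** *Let $m_h\to m$ locally uniformly on $\mathbb R^d$, where $m$ is continuous and $|m_h(\xi)|\le C\langle\xi\rangle^L$. Then, for $\Phi\in\mathcal T$, the family $m_h(hD)[\Phi]$ has profile $m(\xi)\Phi$. Also $\mathbb E\|[\Phi]\|^2_{L^2(\Omega)}\to\|1_+\Phi\|^2$.*

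*Proof.* After expanding the square, it suffices to show
$$\mathbb E\langle m_h(hD)[\Phi],[\Psi]\rangle\to\langle m(\xi)\Phi,\Psi\rangle$$
for all such $m_h$. If $m_h(\xi)=e^{i\xi\cdot q}$, the operator is translation by $hq$. In the variables $y$ and $t=\rho/h$, the pairing equals
$$\sum_{k,l}\iint\Phi_k(y,t+n\cdot q)\,e^{ik\cdot q}\,\overline{\Psi_l(y,t)}\,e^{i(k-l)\cdot(y/h+tn-z)}\,dt\,dS+O(h).$$
The terms with $k=l$ give the claimed limit. In case (b) the other terms have mean zero. In case (a) the function $y\mapsto(k-l)\cdot y$ has nonzero tangential gradient almost everywhere. The image of $dS$ under it is thus absolutely continuous, and these terms tend to zero by the Riemann–Lebesgue lemma. The same computation with $q=0$ and $t>0$ proves the last assertion.

Integration over $q$ covers $m_h=m\in C_c^\infty$. The norms $\|\langle hD\rangle^j[\Phi]\|$ are bounded for every $j$. The general case therefore follows by truncation and uniform approximation. ∎

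By the case $m=1$, a family $u_h$ has profile $U$ as soon as $\limsup_h\mathbb E\|u_h-[\Psi^j]\|^2\to0$ along some sequence $\Psi^j\to U$ in $\mathcal T$. So profiles are linear, and they pass to limits that are uniform in $h$.

**Lemma 9.** *Let $\Phi\in\mathcal T$ and $\delta>0$. There are $U\in\mathcal L$ with $\|U-1_+S^*\Phi\|\le\delta$ and a family $\mu_\Phi\in C_c^\infty(\Omega)$ such that $N^{-1}\mu_\Phi$ has profile $\langle\xi\rangle^{-\tau}SU$ and*
$$\limsup_h\mathbb E\,\big|[\Phi]-M^{-2}\mu_\Phi\big|_\Omega^2\le4\delta^2 .$$
*Moreover,*
$$\|1_+\Phi\|\lesssim\|1_+S^*\Phi\|\quad\text{uniformly in }\Phi\in\mathcal T_0.\tag{8}$$

*Proof.* Fix an integer $j>\tau$. Up to a constant factor, $S_k^{-1}(n\cdot\xi)^j$ is the outer function $(p+ik\cdot n)^j(p+\kappa_k)^{-\tau}$. Likewise, $S_k^*$ is outer in the left half-plane.

Apply (H) for each $y$ and $k$. It shows that the functions $S^{-1}(n\cdot\xi)^j\Psi$, with $\Psi\in\mathcal T$ supported in $t>0$, have zero orthogonal complement in $1_+\mathcal L$. The same holds for the functions $S^*\Phi'$ in $1_-\mathcal L$, with $\Phi'\in\mathcal T$ supported in $t<0$. So we can choose $\Psi$ and $\Phi'$ with
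$$U=S^{-1}(n\cdot\xi)^j\Psi,\qquad\|U-1_+S^*\Phi\|\le\delta,\qquad\|S^*\Phi'-1_-S^*\Phi\|\le\delta .$$

Put $\mu_\Phi=\sum_{|\gamma|=j}\binom j\gamma(hD)^\gamma[n^\gamma\Psi]$, summing over multi-indices. Lemma 8 gives the stated profile of $N^{-1}\mu_\Phi$.

Since $j>\tau$, Lemma 8 also applies to the symbols $\xi^\gamma(h^2\theta^2+|\xi|^2)^{-\tau/2}$. Hence $M[\Phi-\Phi']-M^{-1}\mu_\Phi$ has profile $|\xi|^\tau(\Phi-\Phi')-|\xi|^{-\tau}SU$. The norm of this profile is $\|S^*(\Phi-\Phi')-U\|\le2\delta$. As $[\Phi']$ vanishes on $\Omega$, the first claim follows.

For $\Phi\in\mathcal T_0$, (4) gives $\|[\Phi]\|_{L^2(\Omega)}\lesssim\|M[\Phi-\Phi']\|$. Letting $h\to0$ and then $\delta\to0$ gives (8). ∎

Let $\psi=\sum_k\psi_ke^{ik\cdot\zeta}$, with $n=n(y)$ and $\psi_k=0$ for $t<0$.

**Lemma 10.** *The limit (3) exists and lies in $(0,\infty)$. There are $\Phi^j\in\mathcal T_0$ and $\phi\in\mathcal L$ such that*
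$$1_+S^*\Phi^j\to\psi,\qquad1_+\Phi^j\to\phi,\qquad\|\phi(y,\cdot,\cdot)\|^2=\beta(n(y))\ \text{ for a.e. }y .$$

*Proof.* *Step 1: $\psi\in\mathcal L$.* The function $-\log\hat K(\lambda n)$ is even, nonnegative, and $O(|\lambda|^{2\tau})$ near zero. Elsewhere it is at most
$$C+2\tau\log^+|\lambda|+2\tau\log^+\frac1{\operatorname{dist}(\lambda n,\Lambda^*)}.$$
So $\int-\log\hat K(\lambda n)\,\lambda^{-2}d\lambda$ is bounded uniformly in $n$. Thus $Q$ is outer and $|Q|\le1$. On the imaginary axis,
$$|Q|^2=\hat K(\lambda n),\qquad\sum_k|Q_k|^2=1 .$$

For real $p>0$ we have $1-Q(p)\le-\log Q(p)$. Write both sides as Poisson integrals, divide by $p$, and let $p\downarrow0$. This gives
$$\int\sum_k\frac{|\delta_{k0}-Q_k|^2}{\lambda^2}\,d\lambda=\int\frac{2\operatorname{Re}(1-Q)}{\lambda^2}\,d\lambda\le\int\frac{-\log\hat K(\lambda n)}{\lambda^2}\,d\lambda .$$
By (H), each $\hat\psi_k$ lies in $\mathcal H^2$, and $\psi\in1_+\mathcal L$.

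*Step 2: $\psi$ lies in the closure of $1_+S^*\mathcal T_0$.* Let $Y\in1_+\mathcal L$ be orthogonal to $1_+S^*\mathcal T_0$. Testing with functions $\varphi(y,t)(e^{ik\cdot\zeta}-1)$ gives $S_k\hat Y_k=S_0\hat Y_0$. Hence $\hat Y_k=Q_kZ$, where $Z=\hat Y_0/Q$.

Since $|Z|^2=\sum_k|\hat Y_k|^2$, (H) gives $Z\in\mathcal H^2$ for almost every $y$. Using $\bar p=-p$ on the imaginary axis,
$$\sum_k\overline{\hat\psi_k}\,\hat Y_k=\frac{Q-1}{\bar p}\,Z=\hat\psi_0Z .$$
A product of two $\mathcal H^2$ functions has integral zero over the axis. So $Y\perp\psi$, and the sequence $\Phi^j$ exists. By (8), $1_+\Phi^j$ converges to some $\phi$.

*Step 3: identification of $\phi$.* The inner integral operator in (3) is the bounded multiplier $J_\alpha=(\alpha+\bar\kappa_k-p)^{-\tau}$. The multiplier $T_\alpha=J_\alpha S^*$ has modulus at most one and tends to one almost everywhere as $\alpha\downarrow0$. Both are bounded and analytic in the left half-plane, so both preserve support in $t\le0$. Therefore
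$$1_+T_\alpha1_+\Phi^j=1_+J_\alpha1_+S^*\Phi^j .$$
Letting $j\to\infty$ gives $1_+T_\alpha\phi=1_+J_\alpha\psi$. Letting $\alpha\downarrow0$ shows that the limit (3) equals $\|\phi(y,\cdot,\cdot)\|^2$ for almost every $y$.

If this norm were zero, then $J_\alpha\psi$ would vanish for $t>0$. Since $J_\alpha^{-1}$ also preserves support in $t\le0$, so would $\psi$. This is impossible because $Q\ne0$.

Finally, (3) does not involve $\Omega$. Applying the argument in case (b) to a smooth domain with a flat boundary piece covers any given $n$. ∎

Now let $g$ be a Schwartz function. The distribution $A(g-w_g)$ is supported in $\bar\Omega$. So away from $\bar\Omega$ the function $w_g$ is smooth and rapidly decreasing, with all its derivatives. Apply (G) to $\chi_0w_g$ on a large ball with $\bar\Omega$ removed. Near $\partial\Omega$ we obtain
$$w_g=\tilde a\,(-\rho)_+^\tau/\Gamma(\tau+1),\qquad\tilde a\in C^\infty .$$
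Put $a_g=\tilde a|_{\partial\Omega}$. For $g=\chi_0e_\omega$ this is $a_\omega$.

**Lemma 11.** *For every Schwartz function $g$,*
$$h^{-2\tau-1}\,\mathbb E\|g-I_Xg\|_{L^2(\Omega)}^2\to\int_{\partial\Omega}\beta(n)|a_g|^2dS .$$

*Proof.* Write $a=a_g$, and put
$$r=h^{-\tau-1/2}(g-I_Xg)|_\Omega,\qquad\mu=h^{-\tau-1/2}M^2(g-w_g).$$
Then $(r,v)_\Omega=\langle\mu,\tilde v\rangle$ for all $v\in V$.

*Step 1: $N^{-1}\mu$ has the profile with transform $\delta_{k0}\,a\,p^{\tau-1}\langle\xi\rangle^{-\tau}$.* Take a smooth dyadic partition of unity $\pi_j(t)=\pi_0(2^{-j}t)$, $j\in\mathbb Z$, on $t<0$. For $2^jh$ below a small fixed constant put $w_j=\pi_j(\rho/h)w_g$.

The function $g-w_g+\sum_jw_j$ is bounded in $H^{2\tau}$. It contributes $O(h^{\tau-1/2})=o(1)$ to $N^{-1}\mu$. Next, $\|w_j\|_s\lesssim(2^jh)^{\tau+1/2-s}$ for $s\ge0$. Taking $s=\tau$ and $s=2\tau$ gives
$$h^{-\tau-1/2}\|N^{-1}M^2w_j\|\lesssim\min\{2^{j/2},\,2^{j(1/2-\tau)}\},$$
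which is summable in $j$.

For fixed $j$, the function $h^{-\tau-1/2}w_j$ differs from $[a\,\pi_j(t)(-t)_+^\tau/\Gamma(\tau+1)]$ by $O(h)$ in each norm $\|\langle hD\rangle^L\cdot\|$. So Lemma 8 applies term by term, and the series of profiles converges in $\mathcal L$.

To identify the sum, note that $\sum_j\pi_j(t)(-t)_+^\tau/\Gamma(\tau+1)$ converges as a tempered distribution. Its transform is $(-i\lambda)^{-\tau-1}$ for $\lambda\ne0$. Finally, $-|\lambda|^{2\tau}(-i\lambda)^{-\tau-1}=p^{\tau-1}$.

*Step 2: measures on the design.* For $c\in C_c^\infty(\partial\Omega\times(0,\infty))$ put $\mu_c=\sum_k[c\,e^{ik\cdot\zeta}]$. By Poisson summation this is a measure on $X$. So $\langle\mu_c,\tilde v\rangle=0$ for $v\in V$.

To bound the tail of the series, apply the Cauchy–Schwarz inequality on the Fourier side with weights $\langle\xi-k\rangle^{d+1}$, and use $\langle\xi\rangle^{-1}\lesssim\langle k\rangle^{-1}\langle\xi-k\rangle$. This gives
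$$\Big\|N^{-1}\sum_{|k|>K}[c\,e^{ik\cdot\zeta}]\Big\|^2\lesssim\big\|\langle hD\rangle^{\tau+(d+1)/2}[c]\big\|^2\sum_{|k|>K}|k|^{-2\tau}.$$
The right side tends to zero as $K\to\infty$, uniformly in $h$. Hence $N^{-1}\mu_c$ has the profile whose $k$th transform is $\langle\xi\rangle^{-\tau}\hat c$.

*Step 3: comparison.* Let $\Phi\in\mathcal T_0$ and $\delta>0$, and take $U$ and $\mu_\Phi$ from Lemma 9. Since $M^{-2}\mu_\Phi\perp W$, we have $(M^{-2}\mu_\Phi,v)_\Omega=\langle\mu_\Phi,\tilde v\rangle$. For $v=r-[\Phi]\in V$ this gives
$$|v|_\Omega^2=\langle\mu-\mu_\Phi-\mu_c,\tilde v\rangle-\big([\Phi]-M^{-2}\mu_\Phi,\,v\big)_\Omega .$$
By (4),
$$\|r-[\Phi]\|_{L^2(\Omega)}\lesssim\|N^{-1}(\mu-\mu_\Phi-\mu_c)\|+\big|[\Phi]-M^{-2}\mu_\Phi\big|_\Omega .$$

We have $S_k\hat\psi_k=\delta_{k0}p^{\tau-1}-p^{\tau-1}Q$. So the profile of $N^{-1}(\mu-\mu_\Phi-\mu_c)$ has $k$th transform
$$\langle\xi\rangle^{-\tau}\big\{S_k(a\hat\psi_k-\hat U_k)+(a\,p^{\tau-1}Q-\hat c)\big\}.$$
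Here $|S_k|\le\langle\xi\rangle^\tau$, and $\sum_k\langle\xi\rangle^{-2\tau}$ is bounded. Also $|p^{\tau-1}Q|^2\lesssim\min\{|\lambda|^{2\tau-2},\lambda^{-2}\}$, so $p^{\tau-1}Q\in\mathcal H^2$ uniformly in $n$. We can therefore choose $c$ with $\hat c$ arbitrarily close to $a\,p^{\tau-1}Q$ in $L^2$. Letting also $\delta\to0$, we obtain
$$\limsup_h\mathbb E\|r-[\Phi]\|_{L^2(\Omega)}^2\le C\,\|a\psi-1_+S^*\Phi\|^2,$$
where $C$ does not depend on $\Phi$.

Take $\Phi=a\Phi^j$ with $\Phi^j$ from Lemma 10. The right side tends to zero as $j\to\infty$. By Lemma 8, $\mathbb E\|r\|^2_{L^2(\Omega)}\to\|a\phi\|^2$, which is the claim. ∎

### A.4. Proofs of Theorem 3 and the corollaries

*Proof of Theorem 3.* Put
$$\mathcal E_h(\omega)=|\Omega|^{-1}\mathbb E\|e_\omega-I_Xe_\omega\|^2_{L^2(\Omega)},\qquad \varpi_h(\omega)=h^{2\tau+1}\big(1+\min\{|\omega|,1/h\}\big)^{2\tau+\varepsilon}.$$
By Lemma 11, $h^{-2\tau-1}\mathcal E_h\to B$ pointwise. By Lemma 6, the maps $\omega\mapsto h^{-\tau-1/2}(e_\omega-I_Xe_\omega)\in L^2(\Omega)$ are equicontinuous on bounded sets. So the convergence is locally uniform.

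On bounded sets, (2) gives $E_h=O(h^{4\tau})=o(h^{2\tau+1})$. Together with (7) and Lemma 7 for $\epsilon=\varepsilon/4$, this proves the bound on $B$.

Fix $K>1$ and let $h<1/K$. Consider
$$\Delta_h=\big|\mathcal E_h-E_h-h^{2\tau+1}B\,\mathbf 1_{\{|\omega|\le1/h\}}\big| .$$
On $|\omega|\le K$ we have just shown that $\Delta_h=o(\varpi_h)$ uniformly.

On $|\omega|>K$, both $\|(I_\infty-I_X)e_\omega\|^2_{L^2(\Omega)}$ and the term containing $B$ are $O(K^{-\varepsilon/2}\varpi_h)$. By (7) and the Cauchy–Schwarz inequality,
$$\Delta_h\lesssim(h+K^{-\varepsilon/4})(E_h+\varpi_h)$$
there. Since $K$ is arbitrary, $\eta(h)=\sup_\omega\Delta_h/(E_h+\varpi_h)$ tends to zero. Integrating against $F$ and using (6) gives the estimate of the theorem.

It remains to prove that $B>0$ almost everywhere. By Lemmas 6 and 11, the linear map $g\mapsto a_g$ is bounded from $H^s$ to $L^2(\beta\,dS)$ for $s>\tau+\frac12$. Hence $B$ is real analytic. If $B\equiv0$, Fourier inversion gives $a_g=a_{\chi_0g}=0$ for every Schwartz function $g$.

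To rule this out, take a compactly supported $w$ that equals $(-\rho)_+^\tau$ near $\bar\Omega$ and is smooth elsewhere. By (G), the restriction of $Aw$ to the exterior of $\Omega$ extends to a Schwartz function, which we write as $Ag$. Test functions supported in the exterior are dense in $W$, so $w_g=w$. Then $a_g=\Gamma(\tau+1)\ne0$. Thus $B\not\equiv0$, and its zero set has measure zero. ∎

*Proof of Corollary 4.* The moment condition gives $R_h(F)=O(h^{2\tau+1})$ and $B\in L^1(F)$. Now apply Theorem 3. ∎

*Proof of Corollary 5.* Substitute $\xi=h\omega$ in Theorem 1. For $\nu_0<2\tau$, (2) and dominated convergence give $\sigma_h^2\sim c_0h^{2\nu_0}$. For $\nu_0>\tau+\frac12$, comparison with a Matérn density of smoothness in $(\tau+\frac12,\min\{\nu_0,2\tau\})$ gives $\sigma_h^2=o(h^{2\tau+1})$.

If $\nu_0<\tau+\frac12$, then
$$R_h(F)=O(h^{2\tau+1}+h^{2\nu_0+1-2\varepsilon})=o(h^{2\nu_0}),$$
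and Theorem 2 gives the first case. If $\nu_0\ge\tau+\frac12$, the moment condition of Corollary 4 holds and $b>0$, which gives the other two cases. ∎
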